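# Limits of Shelf-Based Algorithms for Multiple Strip Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well shelf packings can solve Multiple Strip Packing. Suppose that rectangles of height at most 1 fit into $k$ strips of height $H$. We prove that for large $H$, uniformly in $k$, the best shelf packing has worst-case height
$$T_\infty H+\Theta\Big(\frac1k+\frac1{\log\log H}\Big),\qquad T_\infty=1.691\ldots$$
The lower bound holds for all shelf packings, regardless of running time, and a polynomial-time algorithm attains the upper bound. Our instances also show that every shelf-based algorithm has absolute ratio at least $\max\{11/6,\,T_\infty+1/k\}$. In particular, shelves cannot achieve ratio 2 on three or fewer strips. We give an elementary shelf-based algorithm that achieves it on fifteen or more.

**Key words:** strip packing, shelf algorithms, lower bounds, cluster scheduling

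## 1 Introduction

An instance $L$ of Multiple Strip Packing (MSP) consists of $n$ rectangles $r$ with widths $w_r\le1$ and heights $h_r\le1$. They must be placed in $k$ strips of width 1, without overlap or rotation. The height of a packing is that of its highest strip, and $OPT(L)$ is the least possible height.

A *shelf* is a set of rectangles of total width at most 1, standing side by side. Its height is that of its tallest rectangle. A *shelf packing* partitions $L$ into shelves and stacks these in the strips. Let $SH(L)$ be the least height of a shelf packing. We call an algorithm *shelf-based* if it always returns a shelf packing.

A related problem is the scheduling of parallel jobs on $k$ identical clusters. A *schedule* assigns each rectangle a strip and a half-open time interval of length $h_r$. The rectangles present in one strip at one time form a *cut*, and every cut must have total width at most 1. Every packing is a schedule. Our upper bounds hold even against the best schedule.

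Put $m_1=1$ and $m_{j+1}=m_j(m_j+1)$, which gives $1,2,6,42,1806,\ldots$ Let $\tau_q=\sum_{j\le q}1/m_j$ and $T_\infty=\lim\tau_q$. We use the elementary facts $m_j\ge j$ and
$$\sum_{j\le q}\frac1{m_j+1}=1-\frac1{m_{q+1}},\qquad T_\infty-\tau_q\le\frac2{m_{q+1}},\qquad 2^{2^{j-2}}\le m_j<2^{2^{j-1}}\quad(j\ge2).\tag{1}$$

**Known Results.** Unless $\mathcal P=\mathcal{NP}$, MSP has no polynomial-time algorithm with absolute ratio below 2 [13]. Bougeret, Dutot, Jansen, Otte and Trystram [1] attained ratio 2 and gave an AFPTAS. They also obtained two results on shelves, which are our starting point. First, First Fit Decreasing Height (FFDH) [4] yields shelf packings of height at most $1.7\,OPT(L)+1$ for every $k$. Second, Caprara's shelf algorithm [2] yields ratio 2 once $k$ reaches about $10^4$.

The constant $T_\infty$ is the ratio of harmonic bin packing [11]. It is the optimal asymptotic ratio of shelves in online strip packing [5] and in two-dimensional bin packing [2]. Harmonic shelf algorithms [2, 5, 12] approach this ratio with an additive term that grows as the ratio improves. These results settle the leading coefficient, but not the additive term or the cost of balancing several strips.

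Jansen and Rau [10] gave a 2-approximation for MSP that runs in linear time for $k\ge3$, with very large hidden constants. For the scheduling problem, Edler et al. [6] gave practical algorithms with ratios $9/4$ and $2+\mathcal O(1/k)$.

**Our Results.** Let
$$\Delta_k(H)=\sup\{SH(L):OPT(L)\le H\}-T_\infty H,\qquad \ell=\lfloor\log_2\log_2H\rfloor .$$
For all $k\ge1$ and $H\ge2^{256}$ we prove
$$\max\Big\{\frac1k,\frac1{\ell+7}\Big\}\ \le\ \Delta_k(H)\ \le\ \frac3k+\frac1{\ell-4}.\tag{2}$$
This determines the best additive term up to a constant factor, and up to a factor $1+o(1)$ when $H\to\infty$ and $k/\ell\to\infty$. For a single strip we obtain height at most $T_\infty OPT(L)+2.6$ on every instance.

For the absolute ratio we prove the lower bound $\max\{11/6,\,T_\infty+1/k\}$. Thus the harmonic ratio is out of reach however many strips there are, and ratio 2 requires $k\ge4$. We show that $k\ge15$ suffices for ratio 2. The algorithm has no large hidden constants and applies to cluster scheduling as well.

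The lower bounds concern shelf packings only. We do not determine whether ratio 2 is possible for $4\le k\le14$, or whether $11/6$ is the exact worst-case value of $SH/OPT$ for large $k$.

**Organisation of the Paper.** Section 2 contains the lower bounds. Section 3 proves the upper bound in (2). Section 4 gives the two-approximation.

## 2 Lower bounds for shelf packings

All our bounds come from one family of instances. The widths are the usual ones for harmonic lower bounds [5, 11], and the use of one tall thin rectangle goes back to [4]. The essential point is that the heights can be *consecutive* multiples of one unit. The unit can then be large, and every strip height is a multiple of it.

Let $q\ge1$, let $M$ be a multiple of $q!$, and let $u,g>0$ satisfy $qu\le g\le\min\{1,Mu\}$. Put $\xi=1/((q+1)m_{q+1})$. The instance $L(q,M,u,g)$ contains

- for each $j\le q$, exactly $kM/j$ rectangles of *type* $j$, with width $1/(m_j+1)+\xi$ and height $ju$;
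- one *needle*, with width $\xi$ and height $g$.

**Lemma 1.** *This instance has optimum $Mu$. Every partition of it into shelves has total height at least $kMu\,\tau_q+g-qu$.*

*Proof.* By (1), each strip has room for one column of each type and for the needle. So height $Mu$ suffices. It is also necessary, since the rectangles of type 1 are wider than $1/2$ and have total height $kMu$.

Give a rectangle of type $j$ the value $ju/m_j$, and give the needle value 0. The total value is $kMu\,\tau_q$. Consider a shelf with $n_j$ rectangles of type $j$, where $p$ is the largest type present, and put
$$y=\sum_{j<p}\frac{n_j}{m_j+1}.$$
Since $m_j+1$ divides $m_p$ for $j<p$, the number $m_p(1-y)$ is an integer. The width constraint gives
$$n_p<(m_p+1)(1-y)\le m_p(1-y)+1,$$
and hence $n_p\le m_p(1-y)$. For $j<p$, the inequality $j\le m_j$ gives
$$\frac j{m_j}\le\frac{j+1}{m_j+1}\le\frac p{m_j+1}.$$
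The shelf therefore has value at most $pu\,y+pu(1-y)=pu$, which is at most its height. The shelf of the needle has height $g$ and value at most $qu$. Summing over the shelves proves the lemma. ∎

### 2.1 A small number of strips

**Theorem 1.** *For all $k\ge1$ and $H\ge1$ we have $\Delta_k(H)\ge1/k$. Every shelf-based algorithm has absolute ratio at least $T_\infty+1/k$, which exceeds 2 for $k\le3$.*

*Proof.* Take $g=1$ and $u=H/M$, with $M$ large. By Lemma 1, some strip has height at least $\tau_qH+(1-qH/M)/k$. Let $M\to\infty$ and then $q\to\infty$. The second statement is the case $H=1$. ∎

### 2.2 An arbitrary number of strips

The preceding loss is shared among the strips. We now use the needle to push the average height just above a multiple of $u$. Some strip must then reach the next multiple, whatever $k$ is.

**Theorem 2.** *For every $k$ there is an instance with four kinds of rectangles and $SH(L)\ge\frac{11}6OPT(L)$.*

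*Proof.* Take $q=3$, $M=6$, $u=1/6$ and $g=4u$. Then $OPT(L)=6u$. Since $\tau_3=5/3$, the shelves have total height at least $(10k+1)u$. All strip heights are multiples of $u$, so one is at least $11u$. ∎

**Theorem 3.** *For all $k\ge1$ and $H\ge2^{256}$ we have $\Delta_k(H)\ge1/(\ell+7)$.*

*Proof.* Here $\ell\ge8$. Put $q=\ell+3$ and $p=\ell-1$. We first find a suitable $M$ for which $M\tau_q$ has small fractional part.

We have $m_p\ge2q\cdot q!$. For $\ell=8$ this follows from $m_7\ge2^{32}>22\cdot11!$. When $\ell$ increases by one, the left side is at least squared, while the right side is multiplied by only $(q+1)^2/q$.

Let $D=q!\,m_p$ and $\theta=D(\tau_q-\tau_p)$. By (1),
$$0<\theta\le\frac{2\,q!}{m_p+1}\le\frac1q,\qquad \frac D\theta\le m_{p+1}\le\sqrt H .$$
Since $D\tau_p$ is an integer, increasing $M$ by $D$ increases $M\tau_q$ by $\theta$ modulo 1. So any $\lceil1/\theta\rceil$ consecutive multiples of $D$ include an $M$ for which $M\tau_q$ has fractional part less than $\theta$. As $D\lceil1/\theta\rceil\le2\sqrt H\le H$, we can choose such an $M$ in $[(q+1)H,(q+2)H]$.

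Take $u=H/M$ and $g=(q+1)u$. Then $u\ge1/(q+2)$ and $g\le1$. By Lemma 1, every shelf packing has a strip higher than $M\tau_qu$. Its height is a multiple of $u$, so it is at least
$$(\lfloor M\tau_q\rfloor+1)u\ \ge\ \tau_qH+\frac{1-1/q}{q+2}.$$
Finally, $m_{q+1}\ge2^{2^{\ell+2}}>H^2$, so $(T_\infty-\tau_q)H\le2/H$. Therefore
$$\Delta_k(H)\ge\frac{1-1/q}{q+2}-\frac2H=\frac1{q+4}+\frac{q-4}{q(q+2)(q+4)}-\frac2H\ge\frac1{q+4},$$
where the last step uses $q\ge11$ and $H\ge2^{2^{q-3}}$. ∎

## 3 A matching shelf-based algorithm

We first form shelves of total height at most $T_\infty kH+2.6$, and then balance the strips. We use three standard procedures.

*FFDH* sorts the rectangles by non-increasing height and applies First Fit to their widths. Suppose that, for some weights $\omega_r\ge0$, First Fit uses at most $1+\sum\omega_r$ bins on every prefix. The rectangles higher than $y$ form a prefix. Integrating over $y\in[0,1]$ shows that the shelves have total height at most $1+\sum_r\omega_rh_r$.

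*Grouping by $m$* sorts in the same way and puts $m$ consecutive rectangles on each shelf, except possibly the last. By telescoping, the total shelf height exceeds $\frac1m\sum h_r$ by at most the largest height. If the last shelf is full, the excess is at most the largest height minus the smallest.

*Greedy distribution* [9] puts each shelf on a currently lowest strip. If a shelf of height $t$ brings the total placed height to $S$, its top is at most $(S-t)/k+t$. Starting from empty strips, the strip heights never differ by more than 1.

### 3.1 Forming the shelves

**Weights.** Let $\varphi(w)=w/(1-w)$. Extending the terminology of Section 2, we say that a width $w$ has *type* $j$ if $1/(m_j+1)<w\le1/m_j$. For $j\ge2$, we call it *$j$-critical* if $2/(2m_j+3)<w\le1/(m_j+1)$. All these classes are disjoint. Put
$$\eta_j=\frac1{m_{j+1}-1}-\frac1{m_{j+1}},\qquad
\omega(w)=\begin{cases}1/m_j&\text{if $w$ has type $j$,}\\ \varphi(w)-\eta_j&\text{if $w$ is $j$-critical,}\\ \varphi(w)&\text{otherwise.}\end{cases}$$
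The *value* of a set $R$ of rectangles is $V(R)=\sum_{r\in R}\omega(w_r)h_r$.

**Lemma 2.** *Consider a set of rectangles of total width at most 1. If $j$ is the smallest type missing from it, its weight is at most $\tau_{j+2}$. Consequently, $V(L)\le T_\infty kH$ whenever $L$ has a schedule of makespan at most $H$.*

*Proof.* For $w\le1/2$ we have $\omega(w)\le\varphi(w)$ and $\omega(w)\le3w/2$. The second inequality settles $j=1$.

Let $j\ge2$ and $m=m_j$. Remove one rectangle of each type below $j$. This removes weight $\tau_{j-1}$. By (1), the remaining widths sum to less than $1/m$. None has type $j$, so each is at most $1/(m+1)$.

Suppose that they are all at most $a$, where $1/(2m)\le a\le1/m$. Since $\varphi$ is increasing and convex with $\varphi(0)=0$, their $\varphi$-values sum to at most $\varphi(a)+\varphi(1/m-a)$.

If one of them is $j$-critical, take $a=1/(m+1)$. Their weight is at most
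$$\frac1m+\frac1{m_{j+1}-1}-\eta_j=\frac1m+\frac1{m_{j+1}}.$$
Otherwise take $a=2/(2m+3)$. Their weight is at most
$$\frac2{2m+1}+\frac3{2m^2+3m-3}.$$
For $m=2$ this is $37/55<1/2+1/6+1/42$. For $m\ge6$ the two terms are at most $1/m-1/(2m_{j+1})$ and $3/(2m_{j+1})$. In every case the whole set has weight at most $\tau_{j+2}$.

The bound on $V(L)$ follows by integrating over all cuts of the schedule. ∎

**Packing.** Packing each width class separately would cost an additive 1 per class. The next algorithm avoids this. Let $K_j=(m_j+1)(2m_j+1)$.

**Algorithm 4**

1. Round every width of type $j$ up to $1/m_j$. Pack the rectangles of all types together by FFDH.
2. For each $j\ge2$, if the $j$-critical rectangles have total height greater than $K_j$, group them by $m_j+1$.
3. Pack all remaining rectangles together by FFDH.

**Lemma 3.** *For every set $R$ of rectangles, Algorithm 4 forms shelves of total height at most $V(R)+2.6$.*

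*Proof.* In a First Fit packing, every item is larger than the free space of every earlier bin.

*Step 1.* The rounded widths form a divisible sequence, as in [3]. Fix a prefix and list its non-full bins in order. Let their free spaces be $z_1,\ldots,z_N$ and their smallest rounded widths be $a_1,\ldots,a_N$. The number $z_i$ is a positive multiple of $a_i$. Since $a_{i+1}>z_i$, the number $a_{i+1}$ is a multiple of $a_i$ too. Thus $z_i\le a_{i+1}-a_i$ for $i<N$. Also $z_N\le1-a_N$. The total free space is therefore at most 1, so the number of bins is at most the weight plus 1. These shelves exceed their value by at most 1.

*Step 3.* Fix a prefix, let $z_1,\ldots,z_N$ be the free spaces of all its bins, and put $z_0=0$. Every width in bin $i$ exceeds $z_{i-1}$. Hence this bin has $\varphi$-weight at least
$$\frac{1-z_i}{1-z_{i-1}}\ge1+\ln\frac{1-z_i}{1-z_{i-1}}.$$
The first $N-1$ bins thus have $\varphi$-weight at least $N-1+\ln(1-z_{N-1})$. The last has at least $\varphi(z_{N-1})\ge-\ln(1-z_{N-1})$. So $N$ is at most the $\varphi$-weight plus 1, and these shelves have total height at most $1+\sum\varphi(w_r)h_r$. Replacing $\varphi$ by $\omega$ costs at most $\eta_jK_j$ for each critical class packed in this step.

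*Step 2.* Write $m=m_j$ and note that
$$\eta_jK_j=\frac{2m+1}{m(m^2+m-1)}\le\frac2{m^2}<1 .$$
A class of total height $Y>K_j$ has value at least
$$\Big(\frac2{2m+1}-\eta_j\Big)Y=\frac Y{m+1}+\Big(\frac1{K_j}-\eta_j\Big)Y\ge\frac Y{m+1}+1-\eta_jK_j .$$
Its shelves have total height at most $Y/(m+1)+1$. So this class, too, costs at most $\eta_jK_j$ beyond its value.

The total excess is at most $2+\sum_{j\ge2}2/m_j^2<2.6$. ∎

For $k=1$, Lemmas 2 and 3 give height at most $T_\infty OPT(L)+2.6$.

### 3.2 Balancing the strips

Greedy distribution may lose a further additive 1. This matters only if $V(L)$ is nearly $T_\infty kH$, and then there are many rectangles of each of about $\ell$ types. Two of these types must have similar heights. If the heights nearly coincide, mixing the two types saves height. Otherwise, exchanging their shelves adjusts the strips in small steps.

For $q\ge3$, put $P=4qm_q$ and $\delta=1/P$. Divide $(0,1]$ into the *windows* $I_s=((s-1)\delta,s\delta]$. Note that $1/q$ is a window boundary. Call a rectangle of type $j\le q$ *slim* if its width is less than $1/(m_j+1)+1/m_{q+1}$.

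For $i<j\le q$, one shelf can hold $m_i$ slim rectangles of type $i$ together with one of type $j$. Indeed, $m_j+1\ge\frac32(m_i+1)$ and $m_{q+1}\ge m_q^2\ge3(m_i+1)^2$, so their total width is less than
$$\frac{m_i}{m_i+1}+\frac1{m_j+1}+\frac{m_i+1}{m_{q+1}}\le\frac{m_i+2/3+1/3}{m_i+1}=1 .$$

The algorithm compares several candidates. Each candidate sets aside some *special* shelves, applies Algorithm 4 to the other rectangles, and distributes the resulting shelves greedily. The special shelves are added last.

**Algorithm 5**

1. Form a candidate without special shelves. Then perform Steps 2 and 3 for every $q\ge3$ with $m_q\le n$.
2. For each $j\le q$, form a candidate as follows. Group the rectangles of type $j$ and height at most $1/q$ by $m_j$. Add these special shelves greedily.
3. Consider all types $i<j\le q$ and windows $I_s,I_t\subseteq(1/q,1]$ such that at least $kPm_q$ slim rectangles of type $i$ have height in $I_s$, and at least $kPm_q$ slim rectangles of type $j$ have height in $I_t$. Use these rectangles as follows.
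   - **3.1** If $|s-t|\le2$, form $kP$ special shelves, each with $m_i$ rectangles of type $i$ and one of type $j$. Add them greedily.
   - **3.2** If $3\le|s-t|\le P/q$, group $kPm_i$ rectangles of type $i$ by $m_i$, and $kPm_j$ of type $j$ by $m_j$. Give each strip $P$ special shelves of each kind. Call those from the upper window *high* and the others *low*. While a highest and a lowest strip differ by more than $1/q+2\delta$, exchange a high shelf of the former with a low shelf of the latter.
4. Return the best candidate.

**Theorem 6.** *Algorithm 5 runs in polynomial time. If $L$ has a schedule of makespan at most $H$, where $H\ge2^{64}$, it returns a shelf packing of height at most $T_\infty H+3/k+1/(\ell-4)$.*

*Proof.* We first check that the exchanges in Step 3.2 are possible and terminate. Let $B$ and $A$ be the average strip heights before and after the special shelves are added. Before they are added, every strip is within 1 of $B$. Afterwards, every strip always holds $2P$ special shelves.

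Let the low and high windows be $(a,a+\delta]$ and $(a',a'+\delta]$, so $a'\ge a+3\delta$. Then
$$B+2Pa+3<A\le B+2Pa'-1 .$$
A strip without a high shelf has height at most $B+1+2P(a+\delta)<A$. A strip without a low shelf has height greater than $B-1+2Pa'\ge A$. So a highest strip contains a high shelf, and a lowest strip contains a low shelf.

An exchange moves an amount $d$ with $2\delta<d<1/q+\delta$ across a gap $G>1/q+2\delta$. It reduces the sum of squared deviations from $A$ by $2d(G-d)>4\delta^2$. Initially the strips differ by at most $1+2P\delta=3$, so this sum is at most $9k$. Hence there are $\mathcal O(kP^2)$ exchanges. Since $kP\le n$ in this step and there are polynomially many candidates, the running time is polynomial.

For the height bound take $q=\ell-3\ge3$. By (1), $H\ge m_{q+4}\ge m_q^{16}$. Since $1/q+2\delta\le1/(q-1)$, it suffices to find a candidate of height at most
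$$T_\infty H+3/k+1/q+2\delta .$$
Call a cut of the given schedule *complete* if it contains all types $1,\ldots,q$. The cuts up to time $H$ have total measure $kH$.

*Case 1: the complete cuts have measure at most $kH/2$.* By Lemma 2, every other cut has weight at most $\tau_{q+2}\le T_\infty-1/m_{q+3}$. Hence
$$V(L)\le T_\infty kH-\frac{kH}{2m_{q+3}}\le T_\infty kH-k .$$
The saving of $k$ pays for greedy distribution, and Step 1 gives height at most $T_\infty H+2.6/k$.

From now on the complete cuts have measure greater than $kH/2$. By (1), a complete cut contains a slim rectangle of each type $j\le q$. So the slim rectangles of each such type have total height greater than $kH/2$. In particular $n\ge m_q$, and the algorithm tries our value of $q$.

*Case 2: for some $j\le q$, the rectangles of type $j$ and height at most $1/q$ have total height at least $kH/4$.* The special shelves of Step 2 have total height at least $kH/(4m_j)\ge k$, and they exceed their value by at most $1/q$. So the final average height $A$ is at most $T_\infty H+3/k$. Before they are added, the average is at most $A-1$, and no strip exceeds $A$. Each special shelf ends at height at most $A+1/q$.

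*Case 3: neither case applies.* For each $j\le q$, more than $kH/4$ slim rectangles of type $j$ are higher than $1/q$. Some window in $(1/q,1]$ contains at least $kH/(4P)$ of their heights. This number is at least $kPm_q$, because
$$4P^2m_q=64q^2m_q^3\le m_q^8\le H .$$
Choose one such window for each type. Their $q$ indices lie in $(P/q,P]$, so two of them differ by at most $P/q$. Step 3 applies to this pair.

If Step 3.1 applies, consider a special shelf whose shortest rectangle has height $h>1/q$. The shelf has height at most $h+3\delta$ and value at least $(1+1/m_q)h\ge h+4\delta$. The special shelves therefore save at least $kP\delta=k$ against their value. As in Case 1, the height is at most $T_\infty H+2.6/k$.

If Step 3.2 applies, the special shelves exceed their value by at most $2\delta$ in total. The average height is at most $T_\infty H+3/k$, and at the end the strips differ by at most $1/q+2\delta$. ∎

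Theorems 1, 3 and 6 together prove (2).

## 4 A two-approximation for fifteen or more strips

Theorem 1 rules out ratio 2 for $k\le3$. We now show that for $k\ge15$ the shelves of FFDH suffice, provided that they are distributed suitably.

A function $f:(0,1]\to[0,1]$ is *dual feasible* if $\sum x_i\le1$ implies $\sum f(x_i)\le1$. For a multiset $X$, let $\Phi(X)$ be the supremum of $\sum_{x\in X}f(x)$ over all non-decreasing dual feasible $f$. To bound $\Phi(X)$ from below, it is enough to define and check $f$ on the sizes occurring in $X$, with repetitions allowed. Such an $f$ extends to $(0,1]$ by rounding down to the next size in $X$, with value 0 if there is none.

We use the following result of Garey, Graham, Johnson and Yao [8]. There is a weight function $W\ge0$ such that every set of total size at most 1 has weight at most $1.7$, and First Fit packs every list into at most $1+\sum W(w)$ bins. The next lemma combines it with the dual feasible function method of [2, 7].

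**Lemma 4.** *Suppose that $L$ has a schedule of makespan at most 1. Let $b_1\ge b_2\ge\cdots$ be the heights of its FFDH shelves. Then $\Phi(\{b_2,b_3,\ldots\})\le1.7k$.*

*Proof.* Let $f$ be non-decreasing and dual feasible. For each $y>0$, the rectangles with $f(h_r)>y$ form a prefix. Applying the First Fit bound and integrating over $y$ gives
$$\sum_{i\ge2}f(b_i)\le\sum_rW(w_r)f(h_r).$$
Within one strip of the schedule, write $r\prec r'$ if $r$ ends no later than $r'$ starts. Give $r$ the new length $f(h_r)$. Start it at the maximum total new length of a $\prec$-chain of its predecessors. By dual feasibility, all new intervals end by time 1.

Rectangles whose new intervals share a point are pairwise incomparable. Their old intervals therefore intersect pairwise, and so lie in a common cut. Their weight is at most $1.7$. Integrating over the new time axis in all $k$ strips proves the lemma. ∎

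**Lemma 5.** *A multiset $X$ of $N$ numbers in $(1/4,1]$ can be packed into fewer than $\frac98\Phi(X)+1$ unit bins in time $\mathcal O(N\log N)$.*

*Proof.* While the largest item $x$ exceeds $1/2$, give it a bin together with the largest item $y$ that fits beside it, if there is one. This reduces $\Phi$ by at least 1. To see this, take a non-decreasing dual feasible $f$ for the remaining items. Raise $f(x)$ to $1-f(y)$, or to 1 if there is no $y$. A feasible multiset containing $x$ has at most one other member, of size at most $y$. So the new function is feasible on the sizes present before the removal, and the removed items contribute 1.

It remains to prove the lemma for items $y_1\le\cdots\le y_N$ in $(1/4,1/2]$. The constant function $1/3$ shows that $\Phi\ge N/3$. Call an integer $p\le N/3$ *good* if
$$y_i+y_{2p+1-i}+y_{3p+1-i}\le1\qquad(1\le i\le p).$$
Zero is good. By binary search, find a good $p$ such that either $p=\lfloor N/3\rfloor$ or $p+1$ is not good. Pack these $p$ triples, and pack the other items in pairs.

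If $p=\lfloor N/3\rfloor$, this uses $\lceil N/3\rceil<\Phi+1$ bins. Otherwise put $Q=p+1$. For some $a\le Q$, the indices $b=2Q+1-a$ and $c=3Q+1-a$ satisfy $y_a+y_b+y_c>1$. Let $f$ be $0$ below $y_a$, $1/4$ on $[y_a,y_b)$, $1/3$ on $[y_b,y_c)$, and $1/2$ from $y_c$ on.

No four items fit together, and any two have $f$-sum at most 1. A sorted triple with $f$-sum above 1 is componentwise at least $(y_a,y_b,y_c)$, so it does not fit. Thus $f$ is feasible, and
$$\Phi\ge\frac{b-a}4+\frac{c-b}3+\frac{N-c+1}2=\frac N2-\frac{2Q}3+\frac14 .$$
The number of bins is at most
$$\frac{N-p+1}2=\frac34\Big(\frac N2-\frac{2Q}3\Big)+\frac38\cdot\frac N3+1<\frac98\Phi+1 .\qquad∎$$

The following algorithm tests a target height $H$.

**Algorithm 7**

1. Form shelves by FFDH and divide all heights by $H$. Reject if a height exceeds 1.
2. Give the first shelf its own unit bin. Pack the other shelves higher than $1/4$ into unit bins by Lemma 5. Reject if there are more than $2k$ bins.
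3. Stack the contents of at most two bins in each strip.
4. Distribute the remaining shelves greedily. Accept if no strip exceeds height 2, and reject otherwise.

**Theorem 8.** *For every $k\ge15$ there is a polynomial-time shelf-based algorithm whose height is at most twice the makespan of the best schedule. In particular, it has absolute ratio 2 for MSP.*

*Proof.* We show that Algorithm 7 accepts whenever a schedule of makespan at most $H$ exists. Step 1 does not reject. By Lemmas 4 and 5, the number of bins in Step 2 is less than
$$\tfrac98\cdot1.7k+2\le2k+1,$$
so it is at most $2k$. Lemma 4 with $f(x)=x$ bounds the total shelf height by $1.7k+1$. In Step 4, a shelf of height $t\le1/4$ therefore ends at height at most
$$\frac{1.7k+1-t}k+t\le1.95+\frac3{4k}\le2 .$$

Scale the input heights to integers, with sum $S$. The optimal makespan is an integer, because rounding all start times down keeps disjoint intervals disjoint. The target $S$ is accepted, and we regard 0 as rejected. Binary search finds an accepted integer $H$ for which $H-1$ is rejected. Then the optimal makespan is at least $H$, while the packing has height at most $2H$. The running time is $\mathcal O(n\log n\log S)$. ∎

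For every fixed $k\ge15$ this ratio is optimal unless $\mathcal P=\mathcal{NP}$. A Partition instance, encoded by rectangles of height 1 and total width 2, together with $k-2$ unit squares, has optimum 1 if it is solvable and at least 2 otherwise.

## References

1. M. Bougeret, P.-F. Dutot, K. Jansen, C. Otte, and D. Trystram. Approximation algorithms for multiple strip packing. In *Workshop on Approximation and Online Algorithms (WAOA)*, 2009.
2. A. Caprara. Packing 2-dimensional bins in harmony. In *Symposium on Foundations of Computer Science (FOCS)*, pages 490–499, 2002.
3. E. G. Coffman Jr., M. R. Garey, and D. S. Johnson. Bin packing with divisible item sizes. *Journal of Complexity*, 3:406–428, 1987.
4. E. G. Coffman Jr., M. R. Garey, D. S. Johnson, and R. E. Tarjan. Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM Journal on Computing*, 9(4):808–826, 1980.
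5. J. Csirik and G. J. Woeginger. Shelf algorithms for on-line strip packing. *Information Processing Letters*, 63:171–175, 1997.
6. B. Edler, K. Jansen, F. Ohnesorge, and L. Pirotton. Improved approximation algorithms for parallel task scheduling and multiple cluster scheduling. arXiv:2607.00878, 2026.
7. S. P. Fekete and J. Schepers. A general framework for bounds for higher-dimensional orthogonal packing problems. *Mathematical Methods of Operations Research*, 60:311–329, 2004.
8. M. R. Garey, R. L. Graham, D. S. Johnson, and A. C. Yao. Resource constrained scheduling as generalized bin packing. *Journal of Combinatorial Theory, Series A*, 21:257–298, 1976.
9. R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45:1563–1581, 1966.
10. K. Jansen and M. Rau. Linear time algorithms for multiple cluster scheduling and multiple strip packing. arXiv:1902.03428, 2019.
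11. C. C. Lee and D. T. Lee. A simple on-line bin-packing algorithm. *Journal of the ACM*, 32:562–572, 1985.
12. E. Sharma. Harmonic algorithms for packing $d$-dimensional cuboids into bins. arXiv:2011.10963, 2020.
13. S. N. Zhuk. Approximate algorithms to pack rectangles into several strips. *Discrete Mathematics and Applications*, 16(1):73–85, 2006.
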